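# Thompson Sampling Can Need a Tower of Exponentials in Combinatorial Bandits with Recovery and Habituation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker visits $C$ of $m$ agents per period. Agents respond less after frequent visits and recover when left alone. We ask how long a learner that ignores these dynamics can take to reach its long-run performance. For Thompson sampling started from $n$ pilot observations per agent, no fixed number of exponentials bounds the answer. For every $C$ we construct a fixed cohort of $2C+1$ agents on which, with high probability, the success rate stays below 1% for a time that is $C$-fold exponential in $n$. By a time of the same form it has risen above 99%, where it remains. In contrast, any constant rate of uniform exploration reduces the delay to $O(n)$ on every cohort. Both results rest on a family of potential functions that stays accurate over the entire infinite horizon.

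## 1. Introduction

Outreach programs change the people they serve: repeated contact dulls the response, and rest restores it. Adams et al. (2025) model this as Combinatorial Bandits with Recovery and Habituation (COBRAH) and give algorithms that use the known form of the dynamics. They also test learners that lack this knowledge. At a 5% budget in their case study, both such learners enroll fewer participants than random selection does.

Poor performance over a finite horizon has two possible explanations. The learner may be approaching a bad allocation, or it may be approaching a good one slowly. We ask how severe the second effect can be. We study Thompson sampling (TS), whose randomization lets it rest agents without modeling why rest helps.

### 1.1. Application to Community Health Worker Interventions

Suppose a program pilots its intervention by visiting each participant for $n$ consecutive periods, and then hands the schedule to TS. The pilot measures every participant in a habituated state, so TS overlooks some of them for a time exponential in $n$. One might expect this to be the only delay. However, when an overlooked participant returns, the others get more rest and their estimates rise. A participant with a long record cannot keep up and is overlooked in turn. That record is already exponentially long, so the next delay is doubly exponential.

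### 1.2. Contributions

1. We prove that this cascade can continue for $C$ rounds, with upper and lower bounds of the same tower height (Theorem 1). Without a pilot, it still gives the delay an iterated-logarithmic tail (Corollary 1).
2. We prove that constant uniform exploration gives a linear delay on every cohort (Theorem 2).
3. We derive a potential identity for TS that holds uniformly in time, however unequal the agents' sample sizes become (Proposition 1).

## 2. Literature Review

Our work draws on three streams of literature.

### 2.1. Bandits with habituation and recovery

Mintz et al. (2020) introduced the single-play version of the model, and Kleinberg and Immorlica (2018) studied the related recharging bandits. Li et al. (2025) analyze a version of TS that knows the dynamics, and clip its selection probabilities to preserve statistical power. Palma Foster and Tardos (2026) show that no-regret learners are 0.77-competitive under geometric recharge. We study the time needed by the standard Beta–Bernoulli algorithm (Komiyama et al. 2015), which does not know the dynamics and has no adversarial regret guarantee.

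### 2.2. Learning under misspecification

The closest work is Dai et al. (2026), who classify the long-run behavior of misspecified TS over finite model classes. Esponda et al. (2021) describe misspecified Bayesian learners through a differential inclusion for action frequencies. In both papers rewards depend only on the current action, and the focus is on limits. Our delays are governed by actions of vanishing frequency. In the stationary settings of Liu and Li (2016), prior mass $\pi$ on the truth costs regret of order $\sqrt{T/\pi}$. For a prior built from $n$ observations, this corresponds to a single exponential.

### 2.3. Potentials and slow convergence

Equalizing reward per visit is the matching law (Herrnstein and Prelec 1991), or a traffic equilibrium (Beckmann et al. 1956). Our potential is a weighted form of the dual of Beckmann's objective. We borrow its smoothing by random utilities from Sheffi and Powell (1982), and its use for learning dynamics from Cominetti et al. (2010). We average out the states by the Poisson equation method (Benveniste et al. 1990).

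Chains of growing delays give exponential lower bounds for fictitious play (Panageas et al. 2023) and doubly exponential ones for softmax policy gradient (Li et al. 2023). Our construction is also a chain, but each link adds an exponential. We know of no earlier tower bound for TS.

## 3. Model Description

### 3.1. The COBRAH Model

Exactly $C<m$ agents are visited in each period, and $y_{i,t}\in\{0,1\}$ indicates a visit to agent $i$. States evolve by $x_{i,t+1}=f_i(x_{i,t},y_{i,t})$. A visit yields an observed, conditionally independent Bernoulli reward $r_{i,t}$ with mean $g_i(x_{i,t})$.

### 3.2. Technical Assumptions

**Assumption 1.** *The state space is compact, each $f_i(\cdot,y)$ is $\rho$-Lipschitz with $\rho<1$, and each $g_i$ is Lipschitz with values in $(0,1)$.*

Initial states are therefore forgotten. An infinite history $z\in\{0,1\}^{\mathbb N}$, where $z_k$ is the decision $k$ periods ago, determines a mean reward $G_i(z)$.

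**Assumption 2.** *Each $G_i$ is nonconstant and nonincreasing in every coordinate.*

This expresses habituation: past visits can only lower the current response.

### 3.3. Preliminaries and Concentration Inequality

The *response curve* $\phi_i(p)$ is the mean of $G_i$ under independent Bernoulli$(p)$ visits. Put $h_i=\phi_i(1)$ and $H_i=\phi_i(0)$. The *demand* $\psi_i(u)$ is the length of $\{p\in[0,1]:\phi_i(p)>u\}$.

**Lemma 1.** *The curve $\phi_i$ is Lipschitz and strictly decreasing, and $\psi_i$ is Hölder continuous. There is a bounded function $\chi_i(x,p)$, uniformly Lipschitz in $p$, with*
$$g_i(x)-\phi_i(p)=\chi_i(x,p)-p\chi_i(f_i(x,1),p)-(1-p)\chi_i(f_i(x,0),p).$$

The distribution Beta$(a,b)$ has *weight* $\nu=a+b$ and mean $\mu=a/\nu$. It is sub-Gaussian with variance proxy $1/(4(\nu+1))$ (Marchal and Arbel 2017).

## 4. Policies That Ignore the Dynamics

This section states the results and sketches the arguments. Complete proofs are in the Electronic Companion.

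### 4.1. Thompson Sampling

#### 4.1.1. Algorithm

TS keeps a Beta posterior with weight $\nu_{i,t}$ and mean $\mu_{i,t}$ for each agent. It draws independent samples $\theta_{i,t}$ from these posteriors, visits the $C$ agents with the largest samples, and updates by Bayes' rule. The variant TS$(\alpha)$ instead visits a uniformly random $C$-set with probability $\alpha$. Let $p_{i,t}$ be the conditional probability of visiting $i$.

A *warm start of size $n$* begins in period $t=n$ with arbitrary states, $\nu_{i,n}=n$ and $\mu_{i,n}=h_i+o(1)$. Uniform priors take this form, with high probability, after a pilot of $n-2$ consecutive visits per agent. The *success rate*, including pilot and prior counts, is
$$\bar r_T=\frac{\sum_i\nu_{i,T}\mu_{i,T}}{\sum_i\nu_{i,T}}.$$
"With high probability" means with probability tending to one as $n\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in time and in the initial states.

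#### 4.1.2. Delay

Write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates.

**Theorem 1 (Tower delay).** *For every $C\ge1$ and $\epsilon\in(0,1/4)$ there are a cohort of $2C+1$ agents satisfying Assumptions 1 and 2, and constants $c,K>0$, such that with high probability TS from a warm start of size $n$ has*
$$\bar r_T\le\epsilon\quad\text{for all }n\le T\le\exp^{(C)}(cn),$$
$$\bar r_T\ge1-\epsilon\quad\text{for all }T\ge\exp^{(C)}(Kn).$$

The cohort does not depend on $n$. Hence no tower of fixed height bounds the delay, even with arbitrary cohort-dependent constants.

**Corollary 1.** *Let $C\ge3$, and run TS on the same cohort from uniform priors with no pilot. Let $\tau$ be the last period with success rate below $1-\epsilon$. For all large $T$,*
$$\mathbb P(T\le\tau<\infty)\ge 1/\log^{(C-2)}T.$$

Two propositions give Theorem 1. The first holds for every cohort. For $\mu\in[0,1]^m$ let $S_u=\{i:\mu_i>u\}$, and define
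$$\Gamma_u(\mu)=\sum_{i\in S_u}\Big(\psi_i(u)-\frac{\alpha C}m\Big)-(1-\alpha)\min\{C,|S_u|\},\qquad F_w(\mu)=\int_0^1w(u)\Gamma_u(\mu)\,du.$$
When $\alpha=0$, $\Gamma_u$ is the excess demand of the agents whose estimates exceed $u$. Also define
$$D_{i,t}=p_{i,t}\big(\psi_i(\mu_{i,t})-p_{i,t}\big)\big(\phi_i(p_{i,t})-\mu_{i,t}\big),$$
which is nonnegative because $\phi_i$ decreases.

**Proposition 1 (Potential identity).** *Fix $\alpha\in[0,1)$ and a Lipschitz function $w$. With high probability, TS$(\alpha)$ satisfies, for all $n\le t_1\le t_2$,*
$$F_w(\mu_{t_2})-F_w(\mu_{t_1})=\sum_{t_1\le t<t_2}\sum_i\frac{w(\mu_{i,t})D_{i,t}}{\nu_{i,t}+1}+o(1).$$

The proof tracks the posterior expectation of $F_w$ and sums each error over one agent's own visits.

We now describe the cohort. Let $\gamma=\epsilon/(4C+4)$, $H=1-\gamma$ and $b_k=(2k-1)\gamma$. Let $a_k=2k\gamma$ for $k\le C$, and $a_{C+1}=1-2\gamma$. Section EC.3 fixes a small $\omega>0$ and a sequence
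$$Q_1=q_1>Q_2>q_2>\dots>Q_{C+1}>q_{C+1}>0,$$
in which every strict inequality holds by a factor of at least 16. Put
$$\Sigma_0=0,\qquad\Sigma_k=q_1+\dots+q_{k-1}+Q_{k+1}/2,\qquad\Delta_k=\Sigma_k-\Sigma_{k-1}>0.$$
There are $C$ *regular* agents, labeled $-1,\dots,-C$, and $C+1$ *occasional* agents, labeled $1,\dots,C+1$. Their response curves approximate these step functions.

| Agent | Step function $\bar\phi(p)$ |
|---|---|
| $-k$ | $H$ for $p<1-\Delta_k$, then $a_k$ |
| $1$ | $H$ for $p<q_1$, then $b_1$ |
| $j\ge2$ | $H$ for $p<q_j$, then $b_j$ for $p<Q_j$, then $a_1-\omega$ |

Precisely, extend $\bar\phi_i$ constantly outside $[0,1]$. For a small $\eta$ and $\beta=\eta^4$, take states in $[0,1]$ and
$$f_i(x,y)=(1-\beta)x+\beta y,\qquad g_i(x)=\frac1{2\eta}\int_{x-\eta}^{x+\eta}\bar\phi_i.$$
Both assumptions hold. The *level* $\ell_t$ is the smallest posterior mean of a regular agent.

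**Proposition 2 (One exponential per stage).** *For small enough $\eta$, with high probability there are times $n^2=T_1<\dots<T_{C+1}$ such that, with $N_k=\nu_{k,T_k}$ and $E_k=\exp(\gamma^2N_k/10)$, the following hold for $1\le k\le C$:*

*(a) $\ell_t\le b_{k+1}+\gamma/4$ for $t\le E_k$;*

*(b) $E_k\le T_{k+1}\le\exp(O(N_k))$;*

*(c) $N_{k+1}\ge c_{k+1}T_{k+1}$ for a constant $c_{k+1}>0$.*

*Moreover, $N_1=n$, and $\ell_t\ge1-3\gamma$ for $t\ge T_{C+1}$.*

In stage $k$, agent $k$ lies below the level and goes unvisited until $E_k$. Agent $k+1$ returns much sooner and builds a record of length proportional to time. When agent $k$ returns, the level climbs to $a_{k+1}$ within a constant factor of time. Agent $k+1$ cannot follow, and the next stage begins.

### 4.2. Thompson Sampling with Uniform Exploration

Let $\mathcal P_\alpha=\{(1-\alpha)z+(\alpha C/m)\mathbf 1:z\in[0,1]^m,\ \sum_iz_i=C\}$. Let $p^*$ maximize the strictly concave function $\sum_i\int_0^{p_i}\phi_i$ over $\mathcal P_\alpha$. Put $\mu_i^*=\phi_i(p_i^*)$ and $v_\alpha=p^*\cdot\mu^*/C$. Thus $v_0$ is the success rate under the matching law.

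**Theorem 2 (Linear delay).** *For every cohort satisfying Assumptions 1 and 2, every $\alpha\in(0,1)$ and every $\epsilon'>0$, there is $K$ such that with high probability TS$(\alpha)$ has $|\bar r_T-v_\alpha|\le\epsilon'$ for all $T\ge Kn$. On the cohort of Theorem 1, $v_\alpha>1-\epsilon$ for all small $\alpha$.*

Without exploration, $D_{i,t}$ can vanish merely because agent $i$ is not visited. With exploration, the potential keeps growing until it nears its maximum.

## 5. Managerial Implications

1. *A plateau does not show that learning has finished.* The success rate can sit near zero for a $C$-fold exponential time and then rise to nearly one.
2. *Randomized visits protect against stale estimates.* A floor on selection probabilities removes the cascade, in addition to its known benefits for inference.

These are worst-case statements. Our cohort has steep response curves and extremely small constants, and we do not claim that it describes the data of Adams et al. (2025).

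## 6. Conclusion

Under habituation and recovery, the delay of Thompson sampling can be a tower whose height equals the capacity. Constant exploration makes the delay linear. We leave open the largest height possible with $m$ agents, and the height for a typical cohort.

# Electronic Companion: Proofs of Theoretical Results

We drop the agent index when it is fixed. The symbol $\mathbb E_t$ conditions on the history before period $t$.

## EC.1. Lemma 1 and a Concentration Bound

*Proof of Lemma 1.* Changing $z_k$ changes $G$ by $O(\rho^k)$. So $\phi$ is Lipschitz, and $-\phi'(p)$ is the sum over $k$ of the expected drop in $G$ when $z_k$ is switched from 0 to 1.

Since $G$ is continuous and nonconstant, one such drop is bounded away from zero on a cylinder fixing finitely many other coordinates, say $d$. Thus $-\phi'(p)\ge c(p(1-p))^d$. Integration gives $\phi(p)-\phi(p')\ge c'(p'-p)^{d+1}$ for $p<p'$, so $\psi$ is Hölder continuous.

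Let $\chi(x,p)=\sum_{k\ge0}(\mathbb Eg(x_k)-\phi(p))$, where $x_0=x$ and visits are independent Bernoulli$(p)$. The $k$th term is the mean of a function of $z$ that is $O(\rho^k)$ and changes by $O(\rho^{\max(j,k)})$ when $z_j$ is switched. Its derivative in $p$ is therefore $O((k+1)\rho^k)$. The stated equation follows by conditioning on the first decision. ∎

**Lemma EC.1.** *Let $X_t$ be martingale differences with $|X_t|\le1$ and $\mathbb E_tX_t^2\le p_{i,t}$. With high probability, for every interval of periods $J$ starting at any time $s$,*
$$\Big|\sum_JX_t\Big|\le n^{-1/8}\sum_Jp_{i,t}+O(\nu_{i,s}^{1/4}).$$

*Proof.* Let $\lambda=n^{-1/8}$ and $\Lambda_s=\sum_{n\le t<s}p_{i,t}$. For each integer $a\ge0$, start the supermartingales $\exp(\pm\lambda\sum X_t-\lambda^2\sum p_{i,t})$ when $\Lambda$ first reaches $a$. By Ville's inequality, the probability that $|\sum X_t|$ ever exceeds $\lambda\sum p_{i,t}+(n+a)^{1/4}$ is at most $2\exp(-(n+a)^{1/8})$. These probabilities sum to $o(1)$.

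Take $a=\lfloor\Lambda_s\rfloor$ and subtract two partial sums. This proves the bound with $n+\Lambda_s$ in place of $\nu_{i,s}$. The case $X_t=y_{i,t}-p_{i,t}$ shows that $\nu_{i,s}=(1+o(1))(n+\Lambda_s)$. ∎

We apply the lemma to $y-p$, to $y(r-g(x))$ and, in the constructed cohort, to $(y-p)x$. In particular,
$$h_i-o(1)\le\mu_{i,t}\le H_i+o(1)\quad\text{for all }i,t.\tag{1}$$

## EC.2. Proposition 1

Let $\kappa\in(0,1/3]$ be a Hölder exponent for all $\psi_i$. Each visit increases the weight by one, so $\sum_ty_{i,t}\nu_{i,t}^{-1-\kappa}=O(n^{-\kappa})$. Replacing $y$ by $p$ preserves the expectation. Thus, with high probability,
$$\sum_t(y_{i,t}+p_{i,t})\nu_{i,t}^{-1-\kappa}=o(1).\tag{2}$$
By Doob's inequality, a martingale with conditional variances $O(p_{i,t}/\nu_{i,t}^2)$ is likewise uniformly $o(1)$.

*Step 1: Selection probabilities vary slowly.* An update multiplies a posterior density by $\theta/\mu$ or by $(1-\theta)/(1-\mu)$. By (1) and sub-Gaussianity, this factor is bounded and differs from 1 by $O(\nu^{-1/2})$ in $L^4$. Hölder's inequality and then Young's inequality give
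$$\frac{|p_{i,t+1}-p_{i,t}|}{\nu_{i,t}}=O\Big(\frac{p_{i,t}^{3/4}}{\nu_{i,t}}\sum_j\frac{y_{j,t}}{\nu_{j,t}^{1/2}}\Big)=O\Big(\frac{p_{i,t}}{\nu_{i,t}^{4/3}}+\sum_j\frac{y_{j,t}}{\nu_{j,t}^2}\Big).\tag{3}$$
By (2), the sum of (3) over $t$ is $o(1)$.

*Step 2: Increments of the potential.* For a Lipschitz function $F$ and $\theta\sim\mathrm{Beta}(a,b)$, integration by parts gives
$$\mathbb E[(\theta-\mu)F(\theta)]=\nu^{-1}\mathbb E[\theta(1-\theta)F'(\theta)].$$
Hence observing $r$ changes $\mathbb EF(\theta)$ by exactly
$$\frac{r-\mu}{\nu+1}\,\mathbb E_{\mathrm{Beta}(a+1,b+1)}F'.\tag{4}$$

Let $\Phi_t=\mathbb E_tF_w(\theta_t)=F_w(\mu_t)+o(1)$. Almost everywhere,
$$\partial_iF_w(\theta)=w(\theta_i)\Big(\psi_i(\theta_i)-\frac{\alpha C}m-(1-\alpha)\mathbf 1\{\theta_i\text{ is among the largest }C\}\Big).$$
Therefore $\mathbb E_t\partial_iF_w=W_{i,t}+O(\nu_{i,t}^{-\kappa})$, where $W_{i,t}=w(\mu_{i,t})(\psi_i(\mu_{i,t})-p_{i,t})$.

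Apply (4) to the visited agents one at a time, in increasing order of weight. When agent $i$ is updated, the law in (4) differs from the current joint posterior by $O(\sum_j\nu_{j,t}^{-1/2})$ in total variation. This sum runs over visited $j$ with $\nu_{j,t}\le\nu_{i,t}$, and for those $\nu_{i,t}^{-1}\nu_{j,t}^{-1/2}\le\nu_{j,t}^{-3/2}$. So
$$\Phi_{t+1}-\Phi_t=\sum_i\frac{y_{i,t}(r_{i,t}-\mu_{i,t})W_{i,t}}{\nu_{i,t}+1}+O\Big(\sum_jy_{j,t}\nu_{j,t}^{-1-\kappa}\Big).$$
The errors sum to $o(1)$. Replacing $y(r-\mu)$ by $p(g(x)-\mu)$ costs a martingale that is uniformly $o(1)$.

*Step 3: Averaging the state.* Fix an agent and put $B_t=p_tW_t/(\nu_t+1)$. By Lemma 1,
$$g(x_t)-\phi(p_t)=\big[\chi(x_{t+1},p_t)-\mathbb E_t\chi(x_{t+1},p_t)\big]+\big[\chi(x_t,p_t)-\chi(x_{t+1},p_t)\big].$$
Multiply by $B_t$ and sum. The first bracket gives a martingale that is uniformly $o(1)$. Summation by parts bounds the second by
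$$O\Big(\frac1n+\sum_t\frac{|p_{t+1}-p_t|}{\nu_t}+\sum_ty_t\nu_t^{-1-\kappa}\Big)=o(1).$$
We may thus replace $g(x_t)$ by $\phi(p_t)$, which gives the identity. ∎

Approximate indicators of intervals by a finite family of trapezoids, and refine the family slowly with $n$. Since $|\Gamma_u|\le m$ and $\nu_{i,t}+1\le2t$, with high probability all intervals $I\subseteq[0,1]$ and all $s\le t$ satisfy
$$\int_I\Gamma_u(\mu_t)\,du\ge\int_I\Gamma_u(\mu_s)\,du-o(1),\tag{5}$$
$$\sum_t\sum_i\mathbf 1\{\mu_{i,t}\in I\}\frac{D_{i,t}}t\le4m|I|+o(1).\tag{6}$$

## EC.3. Proposition 2

### Selection probabilities and constants

For an occasional agent $j$, put $\zeta_{j,t}=\sqrt{\nu_{j,t}}(\ell_t-\mu_{j,t})$. If $j$ is visited, its sample exceeds that of some regular agent. So if $\zeta_{j,t}\ge0$ and all regular weights are at least $\nu_{j,t}$, sub-Gaussianity gives
$$p_{j,t}\le m\exp(-\zeta_{j,t}^2).\tag{7}$$

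By Stirling's formula, a Beta density is at least $c\sqrt\nu\exp(-K\nu(\theta-\mu)^2)$ for $\theta,\mu\in[\gamma/4,1-\gamma/4]$ and large $\nu$. Suppose all occasional means are at most $\ell_t$. Then $j$ is visited if its sample exceeds $\ell_t$ and all other samples fall below their means. A regular agent is visited if its sample exceeds its mean and all occasional samples fall below theirs. Hence there are $0<c_*\le1\le K_*$, depending only on $m$ and $\gamma$, with
$$p_{j,t}\ge c_*\exp(-K_*\zeta_{j,t}^2),\qquad p_{i,t}\ge c_*\ \text{ for regular }i.\tag{8}$$

Set $\omega=\gamma^2/(200K_*)$ and $q_1=Q_1=c_*e^{-K_*}\omega^2/40$. For $k=1,\dots,C$ set
$$Q_{k+1}=\frac{q_k}{16},\qquad\xi_k=\frac{Q_{k+1}}{4m},\qquad L_k=\frac{17m}{\xi_k^2\gamma},$$
$$c_{k+1}=\frac{\xi_ke^{-L_k-2}}2,\qquad q_{k+1}=\frac{\omega^2c_{k+1}}{10}.$$
Let $\delta=q_{C+1}/32$, and define $A>0$ by $me^{-A^2}=\delta$. Put
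$$\xi_*=\frac{c_*e^{-K_*(A+1)^2}}{20},\qquad\gamma_*=\frac{\xi_*^3\omega}{100m}.$$

None of these constants depends on $\eta$. In this section, $o(1)$ tends to zero as $n\to\infty$ and then $\eta\to0$, while constants in $O(\cdot)$ may depend on $\eta$. At the end we fix $\eta$ small enough.

The rapid decrease of the sequence gives the following fact.

**(★)** *Every subset sum of $q_1,\dots,q_k,Q_{k+1}$ differs from $\Sigma_k$ by at least $Q_{k+1}/2$. Also, $q_{k+1}+\sum_{j>k+1}Q_j\le Q_{k+1}/15$.*

The stationary state under Bernoulli$(p)$ visits has mean $p$ and variance at most $\beta$, so $|\phi_i-g_i|\le\eta$. Let $\bar\psi_i$ and $\bar\Gamma$ be defined from $\bar\phi_i$. Then
$$\bar\phi_i(p+\eta)-\eta\le\phi_i(p)\le\bar\phi_i(p-\eta)+\eta,\tag{9}$$
and the same inequalities relate $\psi_i$ to $\bar\psi_i$. In particular, (5) holds for $\bar\Gamma$. The endpoint values $h_i,H_i$ equal those of $\bar\phi_i$.

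We work on the events of EC.1 and EC.2. We also assume that no agent is ever visited in a period with $p_{i,t}\le t^{-2}$, which fails with probability $O(1/n)$. The remaining argument is deterministic.

### Reward bounds

**Lemma EC.2.** *Let $j$ be occasional and let $J$ be an interval of periods starting at $s$. For $(u,z)=(h_j,Q_j)$ and for $(u,z)=(b_j,q_j)$,*
$$\sum_Jy_t(r_t-u)\le3z|J|+o\Big(\sum_Jp_t\Big)+O(\nu_s^{1/4}).\tag{10}$$
*If $p_t\le\delta$ throughout $J$, then*
$$\sum_Jy_t\big(r_t-\tfrac14\big)\ge\tfrac12\sum_Jp_t-O(\nu_s^{1/4}).\tag{11}$$

*Proof.* Since $\beta\le z$, the sequence $\tilde x_t=\min(x_t,3z)$ satisfies
$$\tilde x_{t+1}\ge(1-\beta)\tilde x_t+\beta y_t\mathbf 1\{x_t\le2z\}.$$
So at most $3z|J|+O(1)$ visits occur at states $x\le2z$. All other visits have mean reward at most $u$. Lemma EC.1 now gives (10).

The dynamics give $\sum_Jx_t\le\sum_Jy_t+1/\beta$. If $p_t\le\delta$, Lemma EC.1 yields
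$$\sum_Jy_tx_t\le(\delta+o(1))\sum_Jp_t+O(\nu_s^{1/4}).$$
Since $g_j(x)\ge H-2x/q_{C+1}$ and $H\ge7/8$, (11) follows. ∎

Put $Z_{j,t}=\nu_{j,t}(\ell_t-\mu_{j,t})$. Then
$$Z_{j,t+1}-Z_{j,t}=y_{j,t}(\ell_t-r_{j,t})+\nu_{j,t+1}(\ell_{t+1}-\ell_t).\tag{12}$$

### The level

**Lemma EC.3.**

*(a) Only regular agents are visited before period $n^2$. For $t\ge n^2$, occasional weights satisfy $\nu_{j,t}\le7Q_jt/\omega$, regular weights are at least $t/2$, and $|\ell_{t+1}-\ell_t|\le2/t$.*

*(b) Every occasional mean is always below $\ell_t$.*

*(c) If $s\le t$, then $\ell_t\ge\ell_s-o(1)$.*

*(d) Every regular agent has $\mu_{i,t}\le\max(\ell_t,h_i)+o(1)$.*

*(e) If $1\le k\le C$ and $\mu_{k,t}\le b_{k+1}$, then $\ell_t\le b_{k+1}+o(1)$.*

*Proof.* (a) By (1), $\ell_t\ge a_1-o(1)$. So (7) excludes a first occasional visit before $n^2$. Continue by induction, and suppose $j$ is visited at time $t\ge n^2$.

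If $\mu_{j,t}\ge h_j+\omega/2$, then (10), applied from the start, gives $\nu_{j,t}\le(6+o(1))Q_jt/\omega$. Otherwise $\ell_t-\mu_{j,t}\ge\omega/3$, and (7) with $p_{j,t}>t^{-2}$ gives $\nu_{j,t}=O(\log t)$. Either way the bound persists.

The occasional weights sum to at most $8Q_1t/\omega\le\gamma t$. A regular agent is skipped only when an occasional agent is visited, which gives the remaining claims.

(b) Suppose agent $j$ is the first to violate the claim, at time $t_2$. Let $t_1<t_2$ be the last time with $\zeta_j\ge1$. Between these times, (8) gives $p_j\ge c_*e^{-K_*}$. Also $\ell_t\ge h_j+\omega-o(1)$. By (10), (12) and (a),
$$Z_{j,t_2}-Z_{j,t_1}\ge\Big((\omega-o(1))c_*e^{-K_*}-3Q_j-\frac{16Q_j}\omega\Big)(t_2-t_1)-O(\nu_{j,t_1}^{1/4}).$$
The coefficient of $t_2-t_1$ is positive. But the left side is at most $-\sqrt{\nu_{j,t_1}}$, a contradiction.

(c)–(e) The function $u\mapsto\bar\Gamma_u(\mu_t)-\bar\Gamma_u(\mu_s)$ has boundedly many constant pieces, with values in a fixed finite set. By (5), it is negative only on a set of measure $o(1)$. Initially $\bar\Gamma_u=0$ for $u>a_1$, outside a set of measure $o(1)$. So at every time, $\{u>a_1:\bar\Gamma_u<0\}$ has measure $o(1)$.

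For $u>\ell_t$, the set $S_u$ contains only regular agents, and
$$\bar\Gamma_u=\sum_{i\in S_u}(\bar\psi_i(u)-1)\le0.$$
The inequality is strict if some $i\in S_u$ has $h_i<u$. This proves (d).

For $a_1<u<\min(\ell_t,H)$, let $k\le C$ be the largest index with $a_k\le u$. Then
$$\bar\Gamma_u=\sum_{j\in S_u,\ j\ge1}\bar\psi_j(u)-\Sigma_k,$$
which is nonzero by (★). It is negative if $u>b_{k+1}$ and $k\notin S_u$. This proves (e).

Finally, for all $u\in(\ell_t,\ell_s)$ outside a set of measure $o(1)$, we have $\bar\Gamma_u(\mu_s)>0\ge\bar\Gamma_u(\mu_t)$. This proves (c). ∎

### Periods in which the potential grows

For constants $\xi,\sigma>0$, call period $t$ *$(\xi,\sigma)$-strained* if, for some agent, $p_{i,t}$ is at distance at least $\xi$ both from 0 and from the interval
$$[\bar\psi_i(\ell_t+\sigma),\ \bar\psi_i(\ell_t-\sigma)].$$
The *log-length* of a set of periods is the sum of $1/t$ over the set.

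**Lemma EC.4.** *Let $1\le k\le C$, $\xi\le\xi_k$ and $\sigma\le\gamma/2$.*

*(a) The $(\xi,\sigma)$-strained periods with $\ell_t$ in an interval $I$ have log-length at most $8m|I|/(\xi^2\sigma)+o(1)$.*

*(b) If $\ell_t\in[a_k+\sigma,a_{k+1}-\gamma_*]$ and $t$ is not $(\xi,\sigma)$-strained, then $|\ell_t-b_{k+1}|\le\sigma$ and $p_{k,t}<\xi\le p_{k+1,t}$.*

*(c) If $|\ell_t-a_k|\le2\gamma_*$ and $p_{k,t}<\xi\le p_{k+1,t}$, then $t$ is $(\xi,\omega/2)$-strained.*

*Proof.* (a) The agent responsible for the strain has $\mu_{i,t}=\ell_t+o(1)$. For an occasional agent this follows from (7). For a regular agent with $h_i\le\ell_t$, it follows from Lemma EC.3(d). If $h_i>\ell_t$, the displayed interval contains 1, so $p_{i,t}\le1-\xi$, and posterior concentration forces the same conclusion. By (9), $D_{i,t}\ge\xi^2\sigma/2$. Now apply (6).

For the other parts we use the capacity equation
$$\sum_{j\ge1}p_{j,t}=\sum_{i<0}(1-p_{i,t}),\tag{13}$$
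and the fact that regular agents have $p_{i,t}\ge c_*>\xi$.

(b) Agents $-1,\dots,-k$ have probabilities within $\xi$ of $1-\Delta_1,\dots,1-\Delta_k$. The other regular agents lie above the level by at least $\gamma_*-o(1)$, so their probabilities are $1-o(1)$. The right side of (13) is thus within $C\xi$ of $\Sigma_k$.

On the left, $p_j$ is within $\xi$ of 0 or $q_j$ for $j\le k$, and $p_j\le Q_j+\xi$ for $j>k$. Suppose that $|\ell_t-b_{k+1}|>\sigma$ or $p_{k+1}<\xi$. Then $p_{k+1}$ is within $\xi$ of $0$, $q_{k+1}$ or $Q_{k+1}$. Since $m\xi\le Q_{k+1}/4$, this contradicts (★).

Suppose instead that $p_k\ge\xi$. Then $\Sigma_k$ is within $2Q_{k+1}$ of a subset sum of $q_1,\dots,q_k$ that includes $q_k$. Every such sum differs from $\Sigma_k$ by at least $15Q_{k+1}$, again a contradiction.

(c) Suppose $t$ is not strained. The right side of (13) is within $C\xi$ of $[\Sigma_{k-1},\Sigma_k]$, and $p_{k+1}$ is within $\xi$ of $Q_{k+1}$. If $p_j$ is within $\xi$ of $q_j$ for all $1\le j<k$, the left side is at least $\Sigma_k+Q_{k+1}/2-(C+1)\xi$. Otherwise $k\ge2$, and the left side is at most $\Sigma_{k-1}-Q_k/2+2Q_{k+1}$. Both cases contradict (13). ∎

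### The return of an overlooked agent

**Lemma EC.5.** *Let $(j,u)$ be $(k+1,a_k)$ or $(k,b_{k+1})$, where $1\le k\le C$. Suppose $s\ge n^2$ and $|\ell_t-u|\le2\gamma_*$ on $[s,s']$. In the first case suppose also that $p_{k,t}<\xi_*$ there. Put*
$$Y=\begin{cases}\nu_{j,s}(u+\omega-\mu_{j,s})&\text{if }\nu_{j,s}\le\xi_*s,\\5\nu_{j,s}&\text{otherwise.}\end{cases}$$
*Then $s'\le4(s/\xi_*+e^{3K_*Y})$.*

*Proof.* By Lemma EC.4 with $\sigma=\omega/2$ and the choice of $\gamma_*$,
$$\text{the periods in }[s,s']\text{ with }p_{j,t}\ge\xi_*\text{ have log-length at most }\xi_*.\tag{14}$$
Hence $\nu_{j,t}\le\nu_{j,s}+3\xi_*t$ on $[s,s']$. Let $t_0=\max(s,\lceil\nu_{j,s}/\xi_*\rceil)$, and suppose the conclusion fails. Then $\nu_{j,t}\le4\xi_*t$ on $[t_0,s']$.

*The agent reaches the level.* Put $Y_t=\nu_{j,t}(u+\omega-\mu_{j,t})$. Then $Y_{t_0}\le Y$, and $Y_t\ge\omega\nu_{j,t}/2$ by Lemma EC.3(b). As long as $\zeta_j\ge A$, (7) gives $p_j\le\delta$. Since $u+\omega\le1/4$, (11) then gives
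$$0<Y_t\le2Y_{t_0}-\tfrac12\sum_{t_0\le t'<t}p_{j,t'}.$$
So the sum is at most $4Y$. Also $\zeta_{j,t}^2\le Y_t\le2Y$, so by (8) each term is at least $c_*e^{-2K_*Y}$. Therefore $\zeta_{j,t_1}<A$ for some $t_1\in[t_0,t_0+e^{3K_*Y}]$.

*The agent stays there.* Suppose $\zeta_j$ first exceeds $A+1$ after $t_1$ at a time $t_3\le s'$. Let $t_2<t_3$ be the last time with $\zeta_j<A$. Between $t_2$ and $t_3$, (7) and (8) give $20\xi_*\le p_j\le\delta$. The last term of (12) is at most $10\xi_*$ per period, and by (11) the rewards offset it. So
$$Z_{j,t_3}-Z_{j,t_2}\le O(\nu_{j,t_2}^{1/4}).$$
But the left side exceeds $\sqrt{\nu_{j,t_2}}$, a contradiction.

Thus $p_{j,t}\ge20\xi_*$ on $[t_1,s']$, which contains $[t_1,3t_1]$. This contradicts (14). ∎

### The induction

*Proof of Proposition 2.* Let $T_1=n^2$. For $k\ge2$, let $T_k$ be the first time with $\ell_t\ge a_k-\gamma_*$. We prove (a)–(c) by induction, together with
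$$\mu_{k,T_k}\le b_k+\gamma/4.\tag{15}$$
Lemma EC.3(a) gives (15) for $k=1$ and shows that $N_1=n$. In each stage $T_k\le N_k^2$, by definition or by (c) for the preceding stage. We use throughout that the level never falls by more than $o(1)$.

*Agent $k$ is overlooked.* From $T_k$ on, the level is at least $a_k-2\gamma_*$. Until agent $k$ is next visited, (7) and (15) give
$$p_{k,t}\le m\exp(-\gamma^2N_k/4),$$
which is at most $E_k^{-2}$. So agent $k$ is not visited during $[T_k,E_k]$. Lemma EC.3(e) gives (a) and $T_{k+1}\ge E_k$.

*Agent $k+1$ returns early.* Apply Lemma EC.5 to $(k+1,a_k)$ with $s=T_k$. For $k=1$ we have $Y=(2\omega+o(1))n$. For $k\ge2$, Lemma EC.3(a) gives
$$Y\le\frac{35Q_{k+1}T_k}\omega\le\frac{35Q_{k+1}N_k}{\omega c_k}\le\omega N_k.$$
In both cases $3K_*Y\le\gamma^2N_k/20$. The level therefore exceeds $a_k+2\gamma_*$ by time $O(\sqrt{E_k})$.

By Lemma EC.4(b) with $\sigma=\gamma_*/2$, every subsequent period is strained until the level reaches $b_{k+1}-\gamma_*$. Strained periods have bounded log-length, so this happens at a time $U_k=O(\sqrt{E_k})$.

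*Agent $k$ returns.* Apply Lemma EC.5 to $(k,b_{k+1})$ with $s=U_k$. Agent $k$ still has weight $N_k$, so $Y\le5N_k$. The level exceeds $b_{k+1}+2\gamma_*$ by time $\exp(O(N_k))$. All periods from then until $T_{k+1}$ are strained, again with $\sigma=\gamma_*/2$. This proves (b).

*Agent $k+1$ is left behind.* Consider the window $[e^{-L_k-2}T_{k+1},T_{k+1})$. It starts after $U_k$, because $T_{k+1}\ge E_k$. Its log-length is $L_k+2-o(1)$, of which $(\xi_k,\gamma/2)$-strained periods account for at most $L_k$.

The remaining periods have log-length at least 1, so there are at least $e^{-L_k-2}T_{k+1}$ of them. By Lemma EC.4(b), each has $p_{k+1,t}\ge\xi_k$. Lemma EC.1 gives (c). Finally, (10) applied from the start gives
$$\mu_{k+1,T_{k+1}}\le b_{k+1}+\frac{3q_{k+1}}{c_{k+1}}+o(1)\le b_{k+1}+\frac\gamma4,$$
which is (15) for $k+1$.

After $T_{C+1}$, the level stays above $a_{C+1}-2\gamma_*\ge1-3\gamma$. ∎

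## EC.4. Theorem 1 and Corollary 1

*Proof of Theorem 1.* Proposition 2 gives $N_1=n$ and
$$\exp(c'N_k)\le N_{k+1}\le T_{k+1}\le\exp(K'N_k)$$
for constants $c',K'>0$. Iteration gives $E_C\ge\exp^{(C)}(cn)$ and $T_{C+1}\le\exp^{(C)}(Kn)$ for large $n$.

Up to time $E_C$, Proposition 2(a) and Lemma EC.3(b),(d) bound every posterior mean by $b_{C+1}+\gamma\le\epsilon$. From $T_{C+1}$ on, regular agents have means at least $1-3\gamma$ and hold at least a fraction $1-\gamma$ of the total weight. Hence $\bar r_T\ge1-4\gamma\ge1-\epsilon$. ∎

*Proof of Corollary 1.* Choose $n=O(\log^{(C)}T)$ so that $C$ divides $n-2$ and $\exp^{(C)}(cn)\ge T$. Prescribe a round-robin schedule that visits each agent $n-2$ times, and rewards that produce means $h_i+O(1/n)$.

A Beta distribution with positive integer parameters and weight at most $n$ gives probability at least $2^{-n}$ to each half of $[0,1]$. So each prescribed set is chosen with probability at least $2^{-mn}$. Each prescribed reward has probability at least $\gamma$. The whole history thus has probability at least $\exp(-O(n^2))$, and it ends in a warm start of size $n$. By Theorem 1,
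$$\mathbb P(T\le\tau<\infty)\ge\exp\big(-O((\log^{(C)}T)^2)\big),$$
which exceeds $1/\log^{(C-2)}T$ for large $T$. ∎

## EC.5. Theorem 2

For $w=1$,
$$F_1(\mu)=\sum_i\int_0^{\mu_i}\psi_i-\max_{p\in\mathcal P_\alpha}p\cdot\mu.$$
This function is strictly concave on $\mathcal B=\prod_i[h_i,H_i]$. Let $\mathcal K$ be the compact set of pairs $(p,\mu)\in\mathcal P_\alpha\times\mathcal B$ in which $p$ maximizes $p\cdot\mu$. Posterior concentration and (1) place $(p_t,\mu_t)$ within $o(1)$ of $\mathcal K$ at all times.

Every $p_i$ is positive on $\mathcal K$. So $D=\sum_iD_i$ vanishes there only if $p=\psi(\mu)$. In that case 0 is a supergradient of $F_1$ at $\mu$, so $\mu$ is the unique maximizer of $F_1$ on $\mathcal B$. The optimality condition for $p^*$ shows that $(p^*,\mu^*)$ is such a pair. It is therefore the only zero of $D$ on $\mathcal K$.

Fix $\delta'>0$. By (6), for any $K_1>1$ some period $s\le K_1n$ has $D_s\le5m/\log K_1$. By compactness, $F_1(\mu_s)\ge F_1(\mu^*)-\delta'$ if $K_1$ is large. Proposition 1 then gives, for all $T\ge s$,
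$$F_1(\mu_T)\ge F_1(\mu^*)-2\delta',\qquad\frac1T\sum_{s\le t<T}D_t\le4\delta'.$$
For small $\delta'$, the first inequality keeps $\mu_T$ near $\mu^*$. The second keeps $p_t$ near $p^*$ in all but a small fraction of periods, once $T\ge Kn$ with $K/K_1$ large. By Lemma EC.1, $\nu_{i,T}/T$ is then near $p_i^*$. This proves $|\bar r_T-v_\alpha|\le\epsilon'$.

On the cohort of Theorem 1, $\sum_i\psi_i(1-2\gamma)>C$. So for $\alpha=0$ some agent has $p_i^*<\psi_i(1-2\gamma)$, and hence $p_i^*<1$ and $\mu_i^*>1-2\gamma$. By optimality, every agent with $p_j^*>0$ has $\mu_j^*\ge\mu_i^*$. Thus $v_0>1-2\gamma$. Uniqueness of the maximizer gives $v_\alpha\to v_0$ as $\alpha\to0$, which completes the proof. ∎
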